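# A Short Regret Proof for Low-Rank Bandit Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the dimension-free regret bound of Mueller, Syrgkanis and Taddy for pricing products with unknown latent features. The original argument combines a regret theorem for smoothed losses, a Davis–Kahan theorem and a random matrix tail bound. Ours uses none of these. It needs only the second moment of the noise, and it improves the rate from $dT^{3/4}$ to $\sqrt d\,T^{3/4}$. The theorem as printed is false, so we prove it with four corrections, each supplying something that the original proof takes for granted. Counterexamples show that the original bound fails if any one correction is dropped.

## 1 Introduction

A seller posts prices $p_t\in\mathcal S\subset\mathbb R^N$ for $N$ products in rounds $t=1,\dots,T$. After each round the seller sees the demands $q_t\in\mathbb R^N$ and incurs the loss $R_t(p_t)=-\langle q_t,p_t\rangle$. An adversary may change the demand curves between rounds. The *regret* against a fixed price vector $p\in\mathcal S$ is
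$$\mathrm{Reg}(p)=\mathbb E\sum_{t=1}^T\big[R_t(p_t)-R_t(p)\big].$$

Mueller, Syrgkanis and Taddy (2019), henceforth MST, study this problem when expected demands lie in an unknown subspace of dimension $d\ll N$. Their algorithm OPOL estimates the subspace from averaged demands while running bandit gradient descent inside the estimate. Their main result (Theorem 3) asserts that
$$\mathrm{Reg}(p)\le C\,Q\,rb(4r+1)\,d\,T^{3/4}.\tag{1}$$
Here $C$ is universal, $r$ and $b$ bound the prices and the model parameters, and $Q$ is a noise-to-signal ratio.

Two observations shorten the proof. First, the matrix of averaged demands has only $d$ columns, so its top $d$ singular vectors discard nothing. If we write the comparator as a combination of the noiseless columns, the same combination of the noisy columns already lies in the estimated subspace. A variance calculation then replaces both perturbation theory and matrix concentration. Second, the losses are quadratic, so the one-point gradient estimate is exactly unbiased and no smoothing is needed.

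We do not prove (1) under its printed hypotheses, because it is false under them. Section 4 gives the corrected statement, with $\sqrt d$ in place of $d$ and $C=28$, and Section 5 shows that each correction is needed. Appendix A contains the entire proof of the regret bound. The counterexamples, which that proof does not use, are in Appendix B.

## 2 Related Work

The only earlier argument for (1) that we know is that of MST. It invokes the regret theorem of Flaxman et al. (2005), the Davis–Kahan variant of Yu et al. (2015), and a tail bound for the norm of a sub-Gaussian matrix. We keep MST's division of the regret into an initial period, an optimization error and a subspace error. Among later works, Sethuraman and Lakshminarayanan (2026) obtain a $\widetilde O(\sqrt d\,T^{3/4})$ rate for a related model with observed features. Khosravi and Huo (2026) study low-rank bandits whose subspace moves.

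Our individual tools are known. The descent calculation is that of Zinkevich (2003), applied to the estimator of Flaxman et al. Unbiasedness of such estimators for quadratics is used, for example, by Suggala et al. (2024). The deterministic step in Lemma 2 is a standard column-space estimate from the theory of pseudo-inverses (Wedin, 1973; Stewart, 1977). Our choice of basis solves an orthogonal Procrustes problem (Schönemann, 1966), and Charisopoulos et al. (2021) likewise align many subspace estimates with one reference.

## 3 Low Rank Demand Model

Demands follow MST's model
$$q_t=q_t^*+\epsilon_t,\qquad q_t^*=Uz_t-UV_tU^\top p_t .$$
The feature matrix $U\in\mathbb R^{N\times d}$ is fixed and unknown. The parameters $z_t\in\mathbb R^d$ and $V_t\in\mathbb R^{d\times d}$ may depend on all rounds before $t$. The matrix $V_t$ need not be symmetric, but $x^\top V_tx\ge0$ for all $x$. The noise vectors are i.i.d. with mean zero, and each is independent of everything that precedes it. We use MST's assumptions:

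- **(A1)** $\|z_t\|\le b$ for all $t$.
- **(A2)** $\|V_t\|_{\rm op}\le b$ for all $t$.
- **(A3)** $T>\frac94d^2$.
- **(A4)** $U^\top U=I$.
- **(A5)** $\mathcal S=\{p:\|p\|\le r\}$, where $r\ge1$.

Thus $R_t(p)=F_t(p)-\langle\epsilon_t,p\rangle$, where
$$F_t(p)=p^\top UV_tU^\top p-p^\top Uz_t$$
is a convex quadratic. Replacing $R_t$ by $F_t$ does not change the regret. Throughout, we write
$$L=b(4r+1),\qquad \theta=\sqrt d\,T^{-1/4},\qquad \tau=\lceil\theta T\rceil .$$
For prices of norm at most $2r$, the function $F_t$ is $L$-Lipschitz and $\|q^*_t\|\le L$. By (A3), we have $\theta<1$ and $d\le\theta T\le\tau\le\min\{T,2\theta T\}$.

## 4 Methods

### 4.1 Pricing with Latent Features

Let $\widehat{\mathbf Q}_t\in\mathbb R^{N\times d}$ have as its $j$th column the average of the $q_i$ with $1\le i\le t$ and $i\equiv j\pmod d$. An empty average is zero. Define $\overline{\mathbf Q}_t$ in the same way from the $q_i^*$, and denote its singular values by $\sigma_1(t)\ge\dots\ge\sigma_d(t)$. Let $\Pi$ be the Euclidean projection onto the centered ball of radius $r-\delta$ in $\mathbb R^d$. Under (A5), this is MST's projection subroutine with their choice $\alpha=\delta/r$.

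> **Algorithm 1: OPOL with aligned bases**
>
> Take $p_0\in\mathcal S$ and a random $\widehat U_0\in\mathbb R^{N\times d}$ with orthonormal columns. Set $x_1=\widehat U_0^\top p_0$. For $t=1,\dots,T$:
>
> 1. Draw a fresh $\xi_t$ uniformly from the unit sphere of $\mathbb R^d$.
> 2. Post $p_t=\widehat U_{t-1}(x_t+\delta\xi_t)$ and observe $q_t$.
> 3. Set $x_{t+1}=\Pi\big(x_t-\eta R_t(p_t)\xi_t\big)$.
> 4. Let the columns of $\widehat U_t$ be the top $d$ left singular vectors of $\widehat{\mathbf Q}_t$.
> 5. If $t>\tau$, take a polar decomposition $\widehat U_t^\top\widehat U_\tau=OH$, with $O$ orthogonal and $H$ symmetric positive semidefinite. Replace $\widehat U_t$ by $\widehat U_tO$.

Steps 1–4 are OPOL. Step 5 keeps the estimated subspace and selects a basis of it for which
$$\widehat U_t^\top\widehat U_\tau\ \text{ is symmetric positive semidefinite for all }t\ge\tau.\tag{2}$$
When $d=1$, this just fixes the sign of the singular vector. We use the parameters
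$$\eta=\frac1{b(1+r)\sqrt T}\in\Big[\frac2{L\sqrt T},\frac4{L\sqrt T}\Big],\qquad \delta=T^{-1/4}\sqrt{\frac{dr^2(1+r)}{9r+6}}\in\Big[\frac{r\theta}3,\frac{r\theta}2\Big].\tag{3}$$
As in OPOL, $p_t\in\mathcal S$ for $t\ge2$. The first price has norm at most $2r$, and it lies in $\mathcal S$ if $\|p_0\|\le r-\delta$.

### 4.2 Regret with Unknown Span and Noisy Demands

**Theorem 1.** *Assume (A1)–(A5), and let $\sigma>0$ satisfy $\mathbb E\|\epsilon_t\|^2\le\sigma^2$. Define*
$$Q_t=\max\Big\{1,\ \sigma^2\,\frac{2\sigma_1(t)+1}{\sigma_d(t)^2}\Big\},\qquad Q=\max_{\tau\le t\le T}\mathbb E\,Q_t .$$
*Then Algorithm 1 with parameters (3) satisfies, for every $p\in\mathcal S$,*
$$\mathrm{Reg}(p)\le28\,Q\,rb(4r+1)\,\sqrt d\;T^{3/4}.$$

The expectation in $Q$ is there because $\overline{\mathbf Q}_t$ depends on the random prices. Any deterministic upper bound on $Q_\tau,\dots,Q_T$ can be used instead. The four corrections to the printed statement are the following.

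**(a) Bases.** MST move an infimum over rotations inside a sum over rounds. This presumes that one rotation fits all the estimated bases. Step 5, our only addition to the algorithm, provides that consistency.

**(b) Noise scale.** MST's statement assumes sub-Gaussian$(\sigma^2)$ noise, but their proof takes each coordinate to be sub-Gaussian$(\sigma^2/N)$. With their definition, the latter gives $\mathbb E\|\epsilon_t\|^2\le4\sigma^2$. Theorem 1 therefore covers it at the cost of a factor of 4, and requires neither light tails nor independent coordinates.

**(c) Rounds entering $Q$.** MST define $Q$ at round $T$, but apply it at a round that may be anywhere in $[T^{3/4},T]$. We use the rounds in the subinterval $[\tau,T]$.

**(d) Step size.** MST print $1+d$ where (3) has $1+r$. Their derivation sets $\eta=r/(B\sqrt T)$ with $B=rb(1+r)$, which gives (3).

The proof rests on two lemmas, both stated under the hypotheses of Theorem 1. The first compares the algorithm with a fixed coordinate vector $x$.

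**Lemma 1.** *If $x\in\mathbb R^d$ is determined by the first $\tau$ rounds and $\|x\|\le r$, then*
$$\mathbb E\sum_{t>\tau}\big[F_t(p_t)-F_t(\widehat U_{t-1}x)\big]\le16\,QrL\theta T.$$

The second finds one $x$ that represents the comparator in every later basis.

**Lemma 2.** *Let $p\in\mathcal S\cap\operatorname{span}(U)$ and $x=\widehat U_\tau^\top p$. For $\tau\le t\le T$,*
$$\mathbb E\|\widehat U_tx-p\|\le6\,r\theta\sqrt Q.$$

## 5 Counterexamples

The corrections are needed even for the weaker rate in (1).

**Theorem 2.** *Undo any one of (a)–(d) and keep the other three. Then no universal constant $C$ makes (1) hold.*

In each case we construct instances with regret $\Omega(T)$ on which the right side of (1) is $o(T)$. The example for (a) has two products and no noise, and it also refutes the printed statement directly. The examples for (b) and (c) defeat every pricing policy, so no change of algorithm could avoid those two corrections.

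## 6 Discussion

Theorem 1 matches MST's rate for known features, up to the factor $Q$. Learning the subspace therefore costs no extra power of $d$. The proof never uses the factor $2\sigma_1(t)+1$, which can be deleted from $Q_t$. It also applies to the variant that stops updating the basis after round $\tau$. That variant needs only $\mathbb E\,Q_\tau$ in place of $Q$.

## Appendix A: Proofs of the Regret Bound

We may assume $Q<\infty$. Then $\sigma_d(t)>0$ almost surely for $\tau\le t\le T$. The columns of $\overline{\mathbf Q}_t$ have norm at most $L$, so $\sigma_d(t)\le L$ and
$$Q\ge\mathbb E\big[\sigma^2/\sigma_d(t)^2\big]\ge\sigma^2/L^2.\tag{4}$$

### A.1 Proof of Lemma 1

Fix $t>\tau$. Let $\mathbb E_t$ denote expectation given the earlier rounds and $z_t,V_t$. Under this conditioning, $g_t(\cdot)=F_t(\widehat U_{t-1}\,\cdot)$ is a fixed convex quadratic. The part of $g_t(x_t+\delta\xi)$ that is odd in $\xi$ equals $\delta\langle\nabla g_t(x_t),\xi\rangle$. Since $\xi_t$ is symmetric with covariance $I/d$, and $\epsilon_t$ is independent and centered,
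$$\mathbb E_t\big[R_t(p_t)\xi_t\big]=\frac\delta d\,\nabla g_t(x_t).\tag{5}$$
By (4) and $Q\ge1$, we also have
$$\mathbb E\,R_t(p_t)^2\le r^2\,\mathbb E\|q_t\|^2\le r^2(L^2+\sigma^2)\le2Qr^2L^2 .$$

Put $y=(1-\delta/r)x$. The projection $\Pi$ is nonexpansive and fixes $y$, so
$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\eta R_t(p_t)\langle\xi_t,x_t-y\rangle+\eta^2R_t(p_t)^2.\tag{6}$$
Convexity gives $g_t(x_t)-g_t(y)\le\langle\nabla g_t(x_t),x_t-y\rangle$. Take expectations in (6), apply (5), and sum over $t>\tau$:
$$\mathbb E\sum_{t>\tau}\big[g_t(x_t)-g_t(y)\big]\le\frac d{2\delta}\Big(\frac{4r^2}\eta+2\eta Qr^2L^2T\Big)\le\frac{3d}{2r\theta}\cdot10\,Qr^2L\sqrt T=15\,QrL\theta T.$$
Here we used (3) and $d=\theta^2\sqrt T$. Replacing $x_t$ by $x_t+\delta\xi_t$ and $y$ by $x$ costs at most $2L\delta\le rL\theta$ per round. ∎

### A.2 Proof of Lemma 2

Let $\rho_t$ be the distance from $p$ to $\operatorname{span}(\widehat U_t)$. The $d$ columns of $\overline{\mathbf Q}_t$ are linearly independent and lie in $\operatorname{span}(U)$. Hence $p=\overline{\mathbf Q}_tw$ for some $w$ with $\|w\|\le r/\sigma_d(t)$. Since $\widehat{\mathbf Q}_t$ has only $d$ columns, $\widehat{\mathbf Q}_tw$ lies in $\operatorname{span}(\widehat U_t)$. Therefore
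$$\rho_t\le\|\widehat{\mathbf Q}_tw-\overline{\mathbf Q}_tw\|\le\frac r{\sigma_d(t)}\,\|\widehat{\mathbf Q}_t-\overline{\mathbf Q}_t\|_F .$$
Each column of $\widehat{\mathbf Q}_t-\overline{\mathbf Q}_t$ averages at least $\lfloor t/d\rfloor\ge\theta T/(2d)$ independent centered noise vectors, so
$$\mathbb E\|\widehat{\mathbf Q}_t-\overline{\mathbf Q}_t\|_F^2\le\frac{2d^2\sigma^2}{\theta T}=2\sigma^2\theta^3\le2\sigma^2\theta^2.$$
Cauchy–Schwarz and (4) give $\mathbb E\rho_t\le r\theta\sqrt{2Q}$ for every $t\in[\tau,T]$.

Now let $v=\widehat U_\tau x$. This is the projection of $p$ onto $\operatorname{span}(\widehat U_\tau)$, so $\|v-p\|=\rho_\tau$. By (2), $H=\widehat U_t^\top\widehat U_\tau$ is symmetric with eigenvalues in $[0,1]$. Thus
$$\|\widehat U_tx-v\|^2=2x^\top(I-H)x\le2x^\top(I-H^2)x=2\big(\|v\|^2-\|\widehat U_t^\top v\|^2\big).$$
The last bracket is the squared distance from $v$ to $\operatorname{span}(\widehat U_t)$, which is at most $(\rho_\tau+\rho_t)^2$. Consequently,
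$$\mathbb E\|\widehat U_tx-p\|\le\mathbb E\big[\rho_\tau+\sqrt2(\rho_\tau+\rho_t)\big]\le(4+\sqrt2)\,r\theta\sqrt Q\le6\,r\theta\sqrt Q.\qquad∎$$

### A.3 Proof of Theorem 1

Since $F_t(p)=F_t(UU^\top p)$ and $UU^\top p\in\mathcal S$, we may assume $p\in\operatorname{span}(U)$. With $x=\widehat U_\tau^\top p$,
$$\mathrm{Reg}(p)=\mathbb E\sum_{t\le\tau}\big[F_t(p_t)-F_t(p)\big]+\mathbb E\sum_{t>\tau}\big[F_t(p_t)-F_t(\widehat U_{t-1}x)\big]+\mathbb E\sum_{t>\tau}\big[F_t(\widehat U_{t-1}x)-F_t(p)\big].$$
By the Lipschitz bound, the first term is at most $3rL\tau\le6rL\theta T$. By Lemma 1, the second is at most $16\,QrL\theta T$. By the Lipschitz bound and Lemma 2, the third is at most $6\sqrt Q\,rL\theta T$. As $Q\ge1$, the total is at most
$$28\,QrL\theta T=28\,Q\,rb(4r+1)\sqrt d\,T^{3/4}.\qquad∎$$

## Appendix B: Proof of Theorem 2

All four examples have $r=1$ and $p_0=0$, so every posted price has norm at most 1. We write $e_j$ for the standard basis vectors.

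**(a) Unaligned bases.** Omit Step 5. List the singular vectors by decreasing singular value, each with its first nonzero entry positive. Take $N=d=2$, $U=I$, $b=1$, $V_t=0$ and no noise. With $a_t=\frac12(1+t^2/T^2)$, let $z_t=a_te_1$ for odd $t$ and $z_t=-a_te_2$ for even $t$. For $t\ge2$, the matrix $\widehat{\mathbf Q}_t$ is diagonal with singular values in $[\frac12,1]$. Choosing $\sigma=\frac14$ gives $Q=1$.

The mean of $i^2$ over $1\le i\le t$ with $i\equiv t\pmod2$ is $t(t+2)/3$ for odd $t$ and $(t+1)(t+2)/3$ for even $t$. This sequence is strictly increasing, so the column just updated is always the longer one. The two singular vectors therefore swap places in every round. The expected revenue in round $t\ge3$ is
$$(-1)^{t+1}a_t\,\mathbb E\langle e_2,x_t\rangle.$$
Since $\|x_{t+1}-x_t\|\le\eta$ and $|a_{t+1}-a_t|\le1/T$, consecutive terms cancel up to $\eta+1/T$. The total expected revenue is $O(\sqrt T)$, with either the printed or the corrected step size. The fixed price $(e_1-e_2)/\sqrt2$ earns at least $T/(2\sqrt2)$.

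**(b) Variance $\sigma^2$ in each coordinate.** Take $d=b=1$, $z_t=1$, $V_t=0$ and $\epsilon_t\sim\mathcal N(0,I_N)$. The printed noise hypothesis holds with $\sigma=1$, and then $Q=3$. Draw the single column $u$ of $U$ uniformly from $\{\pm N^{-1/2}\}^N$.

Let $Y$ be the sum of the at most $T$ demands seen before round $t$. The posterior mean of $u_i$ is $N^{-1/2}\tanh(Y_i/\sqrt N)$, which has magnitude at most $|Y_i|/N$. Any policy therefore has expected revenue per round at most
$$\frac{\mathbb E\|Y\|}N\le\frac{T+\sqrt{TN}}N.$$
The fixed price $u$ earns 1 per round in expectation. For large $N$, some $u$ thus forces regret at least $T/2$.

**(c) Using $Q_T$ alone.** Take $d=b=2$, $T$ even, $\sigma=1/(2T)$ and $\epsilon_t\sim\mathcal N(0,\sigma^2I_N/N)$. Put $n=N-1$ and $U=[e_1,u]$, with $u$ uniform on $\{0\}\times\{\pm n^{-1/2}\}^n$. For $t\le T-2$, let
$$z_t=\begin{pmatrix}1\\0\end{pmatrix},\qquad V_t=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
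Writing $s_t=\langle e_1,p_t\rangle$ and $y_t=\langle u,p_t\rangle$, we have
$$q_t^*=(1-s_t)e_1-y_t(e_1+u),\qquad F_t(p_t)=s_t^2-s_t+s_ty_t+y_t^2\ge-\tfrac14-|y_t|.$$
The fixed price $(2e_1-u)/3$ has $F_t=-\frac13$.

We claim that, for any policy and fixed $T$, $\mathbb Ey_t^2\to0$ as $N\to\infty$ in these rounds. Let $\mathbb P_0$ be the law of the process with the term $y_t(e_1+u)$ deleted from the demands. Let $K_t$ be the relative entropy of the true law with respect to $\mathbb P_0$, for the tuple consisting of $u$, the policy's random seed and the demands through round $t$. Then $K_0=0$, and the chain rule for Gaussian observations gives
$$K_t=K_{t-1}+N\sigma^{-2}\,\mathbb Ey_t^2 .$$
Under $\mathbb P_0$, the price $p_t$ is independent of $u$. Given $p_t$, the variable $\sqrt n\,y_t$ is then a Rademacher sum whose coefficient vector has norm at most 1. For an independent standard normal $G$,
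$$\mathbb E_0e^{ny_t^2/4}=\mathbb E_0e^{G\sqrt{n/2}\,y_t}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
The entropy inequality $\mathbb EX\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^X$, valid for bounded $X$ (Boucheron et al., 2013, Chapter 4), gives $n\,\mathbb Ey_t^2\le4(K_{t-1}+1)$. Since $N\le2n$, it follows that $K_t+1\le(1+8\sigma^{-2})(K_{t-1}+1)$. Hence $\mathbb Ey_t^2\le4(1+8\sigma^{-2})^T/n$, which proves the claim.

The adversary uses the last two rounds to force $Q_T=1$. Let the columns of $M\in\mathbb R^{2\times2}$ be the sums of $U^\top q_t^*$ over the odd and the even rounds in $[1,T-2]$. Take a polar decomposition $M=ZH$. Set $V_{T-1}=V_T=0$, and let $z_{T-1},z_T$ be the columns of $Z$. Then
$$\overline{\mathbf Q}_T=\tfrac2T\,UZ(H+I),$$
so $\sigma_2(T)\ge2/T$. Also $\sigma_1(T)\le5$, since every $\|q_t^*\|\le3$. Thus $Q_T=1$ surely. For large $N$, some $u$ nevertheless forces regret at least $(T-2)/12-5$.

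**(d) The printed step size.** Let $d\to\infty$, with $N=d$, $T=d^5$, $U=I$, $b=1$, $V_t=0$ and no noise. Put $z_t=(e_1+e_j)/2$ when $t\equiv j\pmod d$. For $t\ge d$, $\overline{\mathbf Q}_t$ is a fixed invertible matrix, so $Q=1$ for small enough $\sigma$.

The printed step size satisfies $\eta\le d^{-7/2}$, and $\delta\le d^{-3/4}$. Equations (5) and (6) hold in every round with $y=0$, and here $\|\nabla g_t\|\le1$. Hence
$$\mathbb E\|x_t\|^2\le T\big(2\eta\delta/d+\eta^2\big)\le3d^{-1/4}.$$
The algorithm earns at most $\sum_t(\mathbb E\|x_t\|+\delta)=o(T)$ in expectation. The fixed price $e_1$ earns at least $T/2$, whereas $dT^{3/4}=d^{19/4}=o(T)$. ∎
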